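# A Diagonal Comparison Explains the Directional Bias of Stochastic Gradient Descent in Kernel Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Luo, Huo and Mei on Stochastic Gradient Descent (SGD) in kernel regression. The theorem states that, for a diagonally dominant Gram matrix, a moderate step-size followed by a small one aligns the error with the leading eigenvector. We write the error in the basis formed by the columns of the Gram matrix, where each SGD step changes only one coordinate. We then compare it with the explicitly solvable process obtained by deleting the off-diagonal entries. One averaging identity controls the comparison in both stages. The proof is self-contained, has explicit constants, and allows slightly wider step-size ranges than the original.

## 1 Introduction

Stochastic Gradient Descent (SGD) is usually chosen because its iterations are cheap. When training stops before convergence, however, the algorithm also determines which estimator is returned. Two estimators with equal training loss can lie in different directions from the minimizer and have different estimation errors. An algorithm's preference among these directions is called its directional bias.

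This paper concerns directional bias in kernel regression. Luo, Huo and Mei [1, Theorem 1] showed that a two-stage SGD favors the leading eigenvector of a diagonally dominant Gram matrix. They deduced that its estimation error is nearly the smallest possible at its level of training loss. Our aim is a simpler proof of their theorem.

The earlier results closest to ours fall into two groups, according to the step-size. In the first group no single update is expansive, and the bias is towards small eigenvalues. Steinerberger [3] shows this for the randomized Kaczmarz method, and Alpay and Battaglia [4] for complex SGD, using an exact formula for the mean error. In the second group the initial step-size makes one data point unstable, and the bias is towards the largest eigenvalue. Wu, Zou, Braverman and Gu [2] discovered this effect in linear regression, and [1] carried it over to kernels. For Gradient Descent (GD) with a large step-size in kernel methods, see [5].

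To our knowledge, the proof in [1, Appendices C–E] is the only previous proof of the kernel theorem. Four lemmas analyze the Gram matrix and its projections, using the Gershgorin and Cauchy interlacing theorems. Three more derive coupled inequalities for two projections of the error, diagonalize that system in the first stage, and run a separate induction in the second stage.

**Our contributions.** First, we replace this analysis by a single comparison with a diagonal process (Lemma 3). No projected matrices or coupled inequalities have to be analyzed, and diagonal dominance enters only through one operator norm bound. Second, we remove the correction terms from the step-size conditions, and show in a short supplement that the constants can be taken independent of both step-sizes.

Several ingredients are borrowed. The change of basis is the known duality between Kaczmarz-type methods and coordinate descent [6, 7]. The averaging identity in Lemma 1 is standard for random block-coordinate iterations [8]. The diagonal process is a version of the orthogonal two-point example that motivates [2, Section 3]. Stopping at a prescribed error level follows [1]. What we add is the comparison that turns the orthogonal example into a proof of the full theorem.

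**Organization.** Section 2 sets up the model and the algorithms. Section 3 states the theorem and its consequence for generalization, and Section 4 discusses the argument. The whole proof of the main theorem is in Appendix A. Appendices B and C prove the supplementary statements.

## 2 Problem Formulation

We recall the model in Subsection 2.1, the algorithms in Subsection 2.2, and the assumption in Subsection 2.3. The setting is that of [1].

### 2.1 Kernel Regression

Let $(x_i,y_i)$, $i=1,\dots,n$, be the data, with $n\ge2$. Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $K(\cdot,\cdot)$, and suppose that the Gram matrix $K=(K(x_i,x_j))_{i,j}$ is positive definite. An estimator $f=\sum_i\alpha^{(i)}K(x_i,\cdot)$ has training loss
$$
\frac1{2n}\|K\alpha-y\|^2,
$$
which is minimized at $\hat\alpha=K^{-1}y$. The object of study is the error $b_t=\alpha_t-\hat\alpha$ after $t$ steps, started from a fixed $b_0$.

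### 2.2 One step SGD/GD update

Write $K_i=Ke_i$ for the $i$th column of $K$. An SGD step of size $\eta$ acts on the error by
$$
b_t=(I-\eta K_{i_t}K_{i_t}^T)\,b_{t-1},\tag{1}
$$
where $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,n\}$. The *two-stage SGD* uses $\eta=\eta_1$ for $t\le k_1$ and $\eta=\eta_2$ for $t>k_1$. It returns the iterate at time $k_2$.

A GD step acts by $b_t^{GD}=(I-\frac\eta nK^2)\,b_{t-1}^{GD}$.

### 2.3 Assumptions and Notations

**Assumption 1** (Diagonal dominance). The diagonal entries $\lambda_i=K_{ii}$ are ordered so that $\lambda_1\ge\dots\ge\lambda_n>0$, and $|K_{ij}|\le\tau$ for $i\ne j$.

Theorem 1 specifies how small $\tau$ must be.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. The eigenvalues of $K$ are $\gamma_1\ge\dots\ge\gamma_n>0$. For a vector $v$, we write $v^{(1)}$ for its first coordinate and $v^{(-1)}$ for the vector of the other coordinates. The matrix $P_1$ is the orthogonal projection onto $\operatorname{span}(K_2,\dots,K_n)^\perp$. It is used only to express the condition on $b_0$.

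Finally, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The operator norm is at most the Frobenius norm, so
$$
\|K-\Lambda\|\le n\tau.\tag{2}
$$

## 3 Main result

Subsection 3.1 states the directional bias of SGD and relates the statement to that of [1]. Subsection 3.2 recalls what it implies for generalization.

### 3.1 Directional bias

**Theorem 1** (Directional bias of the two-stage SGD). *Let Assumption 1 hold, and let*
$$
\frac2{\lambda_1^2}\le\eta_1<\frac2{\lambda_2^2},\qquad 0<\eta_2\le\frac1{\lambda_1^2}.\tag{3}
$$
*There are constants $C,p>0$, depending only on $\eta_1\lambda_1^2$, $\eta_1\lambda_2^2$ and $\eta_1\lambda_n^2$, with the following property. Let $0<\epsilon\le\frac12$ and $0<\beta\le\frac13\|P_1b_0\|$, and suppose that*
$$
n\tau\le\frac{\lambda_1}{C}\left(\frac{\epsilon\beta}{\|b_0\|}\right)^p.\tag{4}
$$
*Then there is a first-stage length $k_1\le Cn\log\frac{\|b_0\|}{\epsilon\beta}$ for which the following hold.*

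*(a) Every $k_2\ge k_1$ with $E\|b_{k_2}\|\ge\beta$ satisfies*
$$
(1-2\epsilon)\gamma_1\le\frac{E\|Kb_{k_2}\|}{E\|b_{k_2}\|}\le\gamma_1.\tag{5}
$$

*(b) We have $E\|b_{k_1+1}\|\ge\beta$, and $E\|b_t\|\to0$ as $t\to\infty$.*

*Thus (5) holds throughout a nonempty second stage, which may be run until the expected error is about to fall below $\beta$.*

**Remark 1.** This contains Theorem 1 of [1] and its formal version, Theorem 5 there.

- The step-sizes in [1] satisfy $2/(\lambda_1^2-C_1\sqrt n\tau)<\eta_1<2/(\lambda_2^2+C_2\sqrt n\tau)$ and $\eta_2<1/(\lambda_1^2+C_3\sqrt n\tau)$, with positive constants and denominators. They therefore satisfy (3).
- For fixed $b_0$ and $\beta$, condition (4) is the hypothesis $n\tau<\mathrm{poly}(\epsilon)$, and $k_1=\mathcal O(\log\frac1\epsilon)$. The implicit constants in [1] also depend on $\eta_1$, the $\lambda_i$ and $b_0$, and the one in $k_1$ also depends on $n$. Our $C$ and $p$ depend on neither $n$ nor $\eta_2$.
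- The proof in [1] fixes a level $0<\beta_0\le\|P_1b_0\|$ and stops just before $E\|P_1b_t\|$ falls below $\beta_0$. Since $\|b_t\|\ge\|P_1b_t\|$, part (a) with $\beta=\beta_0/3$ covers this stopping rule.

**Remark 2.** The condition $P_1b_0\neq0$ is imposed in [1, Lemma 9] and cannot be dropped. If $K$ is diagonal and $P_1b_0=0$, then $b_t^{(1)}=0$ for all $t$, so $\|Kb_t\|\le\lambda_2\|b_t\|$.

Theorem 1 is proved in Appendix A. The constants obtained there, like those of [1], deteriorate at the upper end of the range of $\eta_1$. A slightly finer calculation for the diagonal process, given in Appendix B, avoids this.

**Proposition 1** (Uniformity in the step-sizes). *If $\lambda_1>\lambda_2$, then Theorem 1 holds for all $\eta_1\in[2/\lambda_1^2,\,2/\lambda_2^2]$, with $C$ and $p$ depending only on $\lambda_2/\lambda_1$ and $\lambda_n/\lambda_1$.*

### 3.2 Effect of directional bias

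Suppose that $y_i=f^*(x_i)$ for some $f^*\in\mathcal H$. For $f$ in $\mathcal H_s=\operatorname{span}\{K(x_i,\cdot)\}_{i\le n}$, define the estimation error
$$
\Delta(f)=\|f-f^*\|_{\mathcal H}^2-\inf_{g\in\mathcal H_s}\|g-f^*\|_{\mathcal H}^2.
$$
Let $\Delta_a^*$ be its minimum over the estimators with training loss $a$. Theorem 1 yields the comparison of SGD and GD in [1, Theorem 4].

**Corollary 1** (Generalization).

*(a) In the setting of Theorem 1(a), let $\epsilon\le\frac14$ and $2na=(E\|Kb_{k_2}\|)^2$. Then*
$$
E[\Delta(f^{SGD})^{1/2}]\le(1+4\epsilon)(\Delta_a^*)^{1/2}.
$$

*(b) Run GD with $0<\eta<n/(\lambda_1+n\tau)^2$, from an initial error that is not orthogonal to the eigenspace of $\gamma_n$. For small $\epsilon'>0$, after $\mathcal O(\log\frac1{\epsilon'})$ steps its output satisfies*
$$
\Delta(f^{GD})\ge(1-\epsilon')\frac{\gamma_1}{\gamma_n}\Delta_a^*,
$$
*where $a$ is its training loss.*

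For completeness, Appendix C gives the short deduction, following [1].

## 4 Discussion and Further Work

**Implication for the step-size schedule.** The diagonal process shows what each stage does. The first stage shrinks every coordinate except the first, which creates the bias. The second stage shrinks the first coordinate fastest in expectation, so it reduces the error but erodes the bias. This is why a lower stopping level $\beta$ calls for a longer first stage.

**Implication for the Gram matrix.** Assumption 1 is used only through (2). Theorem 1 therefore holds with $\|K-\Lambda\|$ in place of $n\tau$, which can be much smaller when the off-diagonal entries have mixed signs. We have not optimized the exponent $p$, and it would be interesting to determine the weakest dominance condition under which (5) holds.

## References

[1] Y. Luo, X. Huo and Y. Mei. The directional bias helps stochastic gradient descent to generalize in kernel regression models. arXiv:2205.00061, 2022.

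[2] J. Wu, D. Zou, V. Braverman and Q. Gu. Direction matters: On the implicit bias of stochastic gradient descent with moderate learning rate. *ICLR*, 2021. arXiv:2011.02538.

[3] S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. arXiv:2006.16978, 2020.

[4] N. Alpay and E. Battaglia. Complex stochastic gradient descent and directional bias in reproducing kernel Hilbert spaces. arXiv:2604.23017, 2026.

[5] G. Beugnot, J. Mairal and A. Rudi. On the benefits of large learning rates for kernel methods. arXiv:2202.13733, 2022.

[6] S. J. Wright. Coordinate descent algorithms. *Mathematical Programming* 151, 2015.

[7] R. M. Gower and P. Richtárik. Stochastic dual ascent for solving linear systems. arXiv:1512.06890, 2015.

[8] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization* 25, 2015. arXiv:1404.7536.

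## Appendix A. Directional bias of SGD with moderate step size

This appendix proves Theorem 1. Lemma 1 treats one random coordinate update, Lemma 2 describes the diagonal process, and Lemma 3 shows that SGD stays close to it.

Replacing $(K,\tau,\eta_1,\eta_2)$ by $(K/\lambda_1,\tau/\lambda_1,\lambda_1^2\eta_1,\lambda_1^2\eta_2)$ changes neither (1) nor the theorem. We may thus assume $\lambda_1=1$, so that $\eta_1\ge2$ and $\eta_2\le1$. Put
$$
h=\min\{\eta_1\lambda_n^2,\ 2-\eta_1\lambda_2^2\}\in(0,1],\qquad L=(\eta_1-1+h)^2-1>0.\tag{6}
$$
We take $k_1=nm$, with the integer $m$ chosen later.

Let $c_t=K^{-1}b_t$. Multiplying (1) by $K^{-1}$ gives the first recursion below. The second defines the *diagonal process* $d_t$, which starts at $d_0=c_0$ and uses the same indices and step-sizes:
$$
c_t=(I-\eta\,e_{i_t}e_{i_t}^TK^2)\,c_{t-1},\qquad d_t=(I-\eta\,e_{i_t}e_{i_t}^T\Lambda^2)\,d_{t-1}.
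$$
Thus step $t$ overwrites coordinate $i_t$ of $c$ with that of $(I-\eta K^2)c$, and multiplies coordinate $i_t$ of $d$ by $1-\eta\lambda_{i_t}^2$. All other coordinates are unchanged.

**Lemma 1** (One random coordinate update). *Let $M$ be a fixed square matrix and $z$ a random vector. Choose a random set of coordinates, independently of $z$, that contains each coordinate with probability $1/n$. Form $z^+$ by overwriting these coordinates of $z$ with those of $Mz$. Then*
$$
E\|z^+\|^2\le e^{(\|M\|^2-1)/n}\,E\|z\|^2.
$$

*Proof.* Summing over the coordinates gives
$$
E\|z^+\|^2=\Big(1-\frac1n\Big)E\|z\|^2+\frac1nE\|Mz\|^2.
$$
Now use $\|Mz\|\le\|M\|\|z\|$ and $1+s\le e^s$. ∎

**Lemma 2** (The diagonal process). *For $t\ge k_1$, let $q_t=(1+\frac{\eta_1-2}n)^{k_1}(1-\frac{\eta_2}n)^{t-k_1}$. Then*
$$
E|d_t^{(1)}|=q_t\,|c_0^{(1)}|,\qquad E\|d_t^{(-1)}\|^2\le e^{-hm}\|c_0\|^2.
$$

*Proof.* Each step independently multiplies $|d^{(1)}|$ by $|1-\eta|$ with probability $1/n$, and otherwise leaves it unchanged. This gives the equality.

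For the inequality, apply Lemma 1 to $d^{(-1)}$ with $M=\operatorname{diag}(1-\eta\lambda_j^2)_{j\ge2}$. In each of the $nm$ steps of the first stage, (6) gives $\|M\|\le1-h$, and hence $\|M\|^2-1\le-h$. In the second stage, $\|M\|\le1$. ∎

**Lemma 3** (Comparison with the diagonal process). *If $0<\delta\le1$ and $n\tau\le h\delta/(6\eta_1)$, then for all $t\ge k_1$,*
$$
E\|c_t-d_t\|^2\le\delta^2e^{Lm}\|c_0\|^2.
$$

*Proof.* Let $F=K^2-\Lambda^2=K(K-\Lambda)+(K-\Lambda)\Lambda$. By (2) and $n\tau\le1$,
$$
\|F\|\le3n\tau\le\frac{h\delta}{2\eta_1}.
$$
Write $c_t=d_t+\delta w_t$ and $D=I-\eta\Lambda^2$. A step with index $i$ overwrites the $i$th coordinates of $d$ and $c$ with those of $Dd$ and $Dc-\eta Fc$. It therefore overwrites the $i$th coordinate of $w$ with that of $Dw-\eta F(d/\delta+w)$. So Lemma 1 applies to the stacked vector $z_t=(d_t,w_t)\in\mathbb R^{2n}$, with the coordinate set $\{i_t,\,n+i_t\}$ and the matrix
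$$
M=\begin{pmatrix}D&0\\0&D\end{pmatrix}-\eta\begin{pmatrix}0&0\\F/\delta&F\end{pmatrix}.
$$
By the triangle inequality,
$$
\|M\|\le\|D\|+\frac{2\eta\|F\|}{\delta}\le\|D\|+\frac{\eta h}{\eta_1}.
$$
In the first stage $\|D\|=\eta_1-1$, so $\|M\|^2-1\le L$. In the second stage $\|D\|=1-\eta_2\lambda_n^2$, so $\|M\|\le1$ because $h\le\eta_1\lambda_n^2$. Since $z_0=(c_0,0)$, we obtain $E\|w_t\|^2\le E\|z_t\|^2\le e^{Lm}\|c_0\|^2$. ∎

**Proof of Theorem 1.** Set
$$
\zeta=\frac{\epsilon\beta\lambda_n}{12\|b_0\|},\qquad m=\Big\lceil\frac2h\log\frac1\zeta\Big\rceil,\qquad\delta=\zeta e^{-Lm/2},\qquad p=1+\frac Lh.
$$
Choose $C$, depending only on $h,L,\eta_1,\lambda_n$, so large that $m\le C\log\frac{\|b_0\|}{\epsilon\beta}$ and that (4) implies
$$
n\tau\le\frac{h\,e^{-L/2}}{6\eta_1}\,\zeta^{p}.
$$
The first requirement can be met because $\|b_0\|/(\epsilon\beta)\ge6$. Since $\delta\ge e^{-L/2}\zeta^p$, the hypothesis of Lemma 3 holds. Also $n\tau\le\zeta\le\epsilon\lambda_n/2$, so (2) and $K_{11}=1$ give
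$$
\gamma_n\ge\lambda_n/2,\qquad 1\le\gamma_1\le1+\epsilon/2\le5/4.\tag{7}
$$

For $t\ge k_1$, define the remainder $r_t$ by $c_t=d_t^{(1)}e_1+r_t$. Then $\|r_t\|\le\|d_t^{(-1)}\|+\|c_t-d_t\|$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality yield
$$
E\|r_t\|\le\big(e^{-hm/2}+\delta e^{Lm/2}\big)\|c_0\|\le2\zeta\,\frac{\|b_0\|}{\gamma_n}\le\frac{\epsilon\beta}3.\tag{8}
$$

*Part (a).* We have $Kb_t=d_t^{(1)}K^2e_1+K^2r_t$. Here $\|K^2e_1\|\ge e_1^TK^2e_1=\|K_1\|^2\ge1$, and $|d_t^{(1)}|\ge\|c_t\|-\|r_t\|\ge\|b_t\|/\gamma_1-\|r_t\|$. Hence
$$
\|Kb_t\|\ge\frac{\|b_t\|}{\gamma_1}-(1+\gamma_1^2)\|r_t\|\ge(1-\epsilon)\gamma_1\|b_t\|-3\|r_t\|,\tag{9}
$$
where the last step uses (7) and $(1+\epsilon/2)^{-2}\ge1-\epsilon$.

If $E\|b_t\|\ge\beta$, then (8) gives $3E\|r_t\|\le\epsilon\gamma_1E\|b_t\|$. Taking expectations in (9) proves the lower bound in (5). The upper bound holds because $\|K\|=\gamma_1$.

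*Part (b).* Since $b_0=\sum_jc_0^{(j)}K_j$ and $P_1K_j=0$ for $j\ge2$, we have $3\beta\le\|P_1b_0\|\le|c_0^{(1)}|\,\|K_1\|$. From $b_t=d_t^{(1)}K_1+Kr_t$ and Lemma 2 we then get
$$
E\|b_t\|\ge3\beta q_t-\gamma_1E\|r_t\|.\tag{10}
$$
At $t=k_1+1$ we have $q_t\ge1-1/n\ge1/2$, while $\gamma_1E\|r_t\|\le\beta/2$ by (7) and (8). Thus $E\|b_{k_1+1}\|\ge\beta$.

Finally, (7) gives $0<\eta_2\gamma_j^2<2$ for all $j$, so $\|I-\eta_2K^2\|<1$. Lemma 1 applied to $c_t$ shows that $E\|c_t\|^2\to0$, and therefore $E\|b_t\|\to0$. ∎

## Appendix B. Uniformity in the step sizes

This appendix proves Proposition 1 and is not needed for Theorem 1. Keep $\lambda_1=1$, and replace (6) by
$$
h=\lambda_n^2(1-\lambda_2^2),\qquad L=(2/\lambda_2^2-1+h)^2-1.
$$
Define $\zeta,m,\delta,p$ as before. Since $\eta_1\le2/\lambda_2^2$, the constant $C$ can now be chosen independently of $\eta_1$. Lemma 3 remains valid, because its proof needs only $0<h\le\eta_1\lambda_n^2$ and $L\ge(\eta_1-1+h)^2-1$. So do (7), (9), (10) and the convergence to zero. It remains to replace the inequality in Lemma 2.

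Fix $t\ge k_1$ and put $u=\eta_2(t-k_1)/n$. The matrix $M$ in the proof of Lemma 2 satisfies $\|M\|^2-1\le-\lambda_n^2\,\eta(2-\eta\lambda_2^2)$. The factor $\eta(2-\eta\lambda_2^2)$ is at least $2/\eta_1-\lambda_2^2$ in the first stage and at least $\eta_2$ in the second. By Lemma 1,
$$
E\|d_t^{(-1)}\|^2\le\exp\!\big(-\lambda_n^2[(2/\eta_1-\lambda_2^2)m+u]\big)\,\|c_0\|^2.
$$
Apply $\log(1+s)\ge s/(1+s)$ to the factors of $q_t$. Since $1+\frac{\eta_1-2}n\le\frac{\eta_1}2$ and $1-\frac{\eta_2}n\ge\frac12$, this gives
$$
\tfrac12\log q_t\ge(1-2/\eta_1)m-u.
$$
Eliminating $u$ yields $E\|d_t^{(-1)}\|^2\le e^{-hm}q_t^{\lambda_n^2/2}\|c_0\|^2$. In place of (8) we therefore have
$$
E\|r_t\|\le\frac{\epsilon\beta}3\max\{1,q_t\}.
$$
If $q_t\le1$, this is (8), and the arguments for (a) and (b) are unchanged. If $q_t>1$, then (10) gives $E\|b_t\|\ge\beta q_t>\beta$, as (b) requires. It also follows that $3E\|r_t\|\le\epsilon E\|b_t\|$, so (9) gives (5). ∎

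## Appendix C. Effect of directional bias

This appendix proves Corollary 1. Let $\hat f$ be the estimator with coefficients $\hat\alpha$. The function $f^*-\hat f$ vanishes at every $x_i$, so it is orthogonal to $\mathcal H_s$ by the reproducing property. An estimator with error $b$ therefore has $\Delta(f)=\|f-\hat f\|_{\mathcal H}^2=b^TKb$. Since $\|Kb\|^2\le\gamma_1b^TKb$, with equality along a leading eigenvector, we have $\Delta_a^*=2na/\gamma_1$.

**SGD output.** By (5) and $\epsilon\le1/4$,
$$
E[\Delta(f^{SGD})^{1/2}]\le\sqrt{\gamma_1}\,E\|b_{k_2}\|\le\frac{\sqrt{2na/\gamma_1}}{1-2\epsilon}\le(1+4\epsilon)(\Delta_a^*)^{1/2}.
$$

**GD output.** Let $Q$ be the orthogonal projection onto the eigenspace of $\gamma_n$, and let $b$ be the GD error after $k$ steps from $b_0$. Each step scales the eigenspace of $\gamma_j$ by $1-\eta\gamma_j^2/n$. These factors are positive by (2), and they are largest exactly when $\gamma_j=\gamma_n$. Hence, for some $\rho\in(0,1)$ independent of $k$,
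$$
\frac{\|Kb\|^2}{\|b\|^2}\le\gamma_n^2+\gamma_1^2\frac{\|(I-Q)b\|^2}{\|Qb\|^2}\le\gamma_n^2+\gamma_1^2\rho^{2k}\frac{\|b_0\|^2}{\|Qb_0\|^2}.
$$
After $\mathcal O(\log\frac1{\epsilon'})$ steps the right side is at most $(1+\epsilon')\gamma_n^2$, which is the directional bias of GD in [1, Theorem 2]. Consequently,
$$
\Delta(f^{GD})\ge\gamma_n\|b\|^2\ge\frac{2na}{(1+\epsilon')\gamma_n}\ge(1-\epsilon')\frac{\gamma_1}{\gamma_n}\Delta_a^*.\qquad∎
$$
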